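# Fitting an evolutionary tree to any number of candidate branches. Linear time approximation schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fractional Character Compatibility asks for the tree on $n$ labels that best fits $m$ candidate bipartitions. Badger, Kearney, Li, Tsang and Jiang gave a polynomial time approximation scheme for the case $m=\Theta(n)$. We give two schemes that reach ratio $1-\epsilon$ for every $m$ and all nonnegative weights. The first is deterministic and takes time $2^{O(1/\epsilon^2)}mn$. The second is randomized and takes time $O(n/\epsilon^2)+2^{O(1/\epsilon^2)}$, provided that input entries can be read and bipartitions sampled in constant time. We also prove that $\Omega(n/\epsilon^2)$ entries must be read when $n$ is large, and that, under the Satisfiability Hypothesis, no scheme runs in time $2^{O(1/\epsilon^{2-\delta})}(mn)^{O(1)}$ for a constant $\delta>0$. Both lower bounds hold already for $m=\Theta(n)$.

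*Keywords:* Approximation scheme; Chaining; Character compatibility; Phylogeny; Sublinear time

## 1. Introduction

Evidence about the history of a group of species often takes the form of bipartitions. A gene divides the species into those that carry it and those that do not, and each branch of a previously estimated tree also divides them in two. Such bipartitions usually conflict. When they are collected from whole genomes, they can also far outnumber the species.

Badger, Kearney, Li, Tsang and Jiang [4] proposed to give a tree partial credit for each bipartition that it nearly contains. They obtained a polynomial time approximation scheme (PTAS) for the resulting problem. Their theorem requires the number $m$ of bipartitions to be proportional to the number $n$ of species, and the degree of the polynomial grows with $1/\epsilon$.

This paper removes both limitations and nearly determines the cost of a $(1-\epsilon)$-approximation. For arbitrary $m$ and nonnegative weights, in the model specified in Section 2, we prove the following.

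- Randomized time $O(n/\epsilon^2)+2^{O(1/\epsilon^2)}$ suffices, and so does deterministic time $2^{O(1/\epsilon^2)}mn$ (Theorem 4.1).
- For large $n$ the term $n/\epsilon^2$ is optimal up to a constant factor (Theorem 3.2).
- Under the Satisfiability Hypothesis, the exponent $1/\epsilon^2$ cannot be lowered to $1/\epsilon^{2-\delta}$ (Theorem 3.1). For randomized schemes this needs the randomized form of the hypothesis.

## 2. From bipartitions to correlations: fractional compatibility

A *tree* is a rooted binary tree whose leaves are labeled bijectively by a set $S$ of $n\ge2$ labels. Each edge induces a bipartition of $S$ into two nonempty parts. The similarity of two bipartitions is
$$s((A,B),(C,D))=\max\{|A\cap C|+|B\cap D|,\ |A\cap D|+|B\cap C|\}.$$
We write $s(T,(A,B))$ for the largest similarity between $(A,B)$ and a bipartition induced by an edge of $T$.

**Fractional Character Compatibility (FCC)**
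*Instance:* A list $R$ of bipartitions $(A_i,B_i)$ of $S$, $1\le i\le m$, with weights $w_i\ge0$ that sum to 1.
*Problem:* Find a tree $T$ maximizing $s(T,R)=\sum_i w_i\,s(T,(A_i,B_i))$.

The *unweighted* case $w_i=1/m$ is, up to scaling, the problem defined in [4]. An optimal tree is denoted $T_{\rm OPT}$.

**FCC** was shown to be NP-hard in [4]. The PTAS of that paper (see also [18]) contracts $T_{\rm OPT}$ to a kernel with $k=\Theta(1/\epsilon)$ bins, following [13]. It then assigns labels to bins by approximating a smooth integer program, a technique due to Arora, Karger and Karpinski [3]. A weighted extension is noted in [4]. The related minimum-flip problem [7] minimizes disagreement, and our ratios do not apply to that objective.

The strongest bounds that we can extract from other work come from dense constraint satisfaction. For a fixed kernel, the program of [4] has constraints of arity two over an alphabet of size $O(k)$. It can be made dense for any $m$ by duplicating labels or bipartitions. Building on Mathieu and Schudy [14], Yaroslavtsev [20] approximates such problems on $N$ variables in randomized time $O(k^4N/\epsilon^2)+2^{O(\log k/\epsilon^2)}$. For **FCC** this route gives
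$$O\big((m+n)/\epsilon^6\big)+2^{O(\log(1/\epsilon)/\epsilon^2)}.$$
We improve both terms by removing all dependence on the alphabet size, and we also obtain the improved exponent deterministically.

It is convenient to express similarity by correlations. For a set $U$, let $\chi_U$ be $+1$ on $U$ and $-1$ elsewhere, and put $a_i=\chi_{A_i}$. A *side* of $T$ is $\emptyset$, $S$, or a part of a bipartition induced by an edge. For any two sides $U,U'$ of a tree,
$$\text{one of } U\cap U',\quad U\setminus U',\quad U'\setminus U,\quad S\setminus(U\cup U')\ \text{ is empty.}\tag{1}$$
For a nonempty multiset $Y$ of labels define
$$\langle a,x\rangle_Y=\operatorname*{avg}_{v\in Y}a(v)x(v),\qquad \Phi_Y(T)=\sum_iw_i\max_{U\text{ side of }T}\langle a_i,\chi_U\rangle_Y .$$
Since $A_i$ and $B_i$ are nonempty, some leaf edge gives a side closer to $A_i$ than $\emptyset$ and $S$ are. Hence $s(T,(A_i,B_i))=n-\min_U|A_i\triangle U|$, where $U$ ranges over all sides, and
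$$s(T,R)=\tfrac n2\,(1+\Phi_S(T)),\qquad 0\le\Phi_S(T)\le1.\tag{2}$$
An additive error $\epsilon$ in $\Phi_S$ therefore gives ratio at least $1-\epsilon$.

Arithmetic operations and reading an entry $a_i(v)$ take constant time. A randomized algorithm may also draw in constant time a uniform label, or an index $i$ with probability $w_i$. For unequal weights the latter is possible after $O(m)$ preprocessing by the alias method.

Section 3 proves the lower bounds. Section 4, which can be read independently, presents the schemes.

## 3. Lower bounds for FCC

### 3.1. Running time

We use the *Satisfiability Hypothesis* (SH) of Stearns and Hunt [17] in the following form: for no $\delta>0$ can 3-SAT on $N$ clauses be decided in time $2^{O(N^{1-\delta})}$. The stronger exponential time hypothesis has recently been refuted and is not used here; see [5].

**Theorem 3.1.** *Assume SH and let $0<\delta<1$. No deterministic algorithm, given $\epsilon$ and an instance of **FCC**, achieves ratio $1-\epsilon$ in time $2^{O(1/\epsilon^{2-\delta})}(mn)^{O(1)}$. This holds even for unweighted instances with distinct bipartitions and $n/3\le m\le n$. If SH holds for bounded-error randomized algorithms, so does the conclusion.*

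For a list $\mathcal A$ of vectors in $\{\pm1\}^F$, put
$$\nu(\mathcal A)=\max_{x\in\{\pm1\}^F}\ \operatorname*{avg}_{a\in\mathcal A}|\langle a,x\rangle_F|.$$
Reductions from Max-Cut show that computing $\nu$, and a closely related segmentation problem, are NP-hard [11,9]. We need a gap of order $1/\sqrt r$ for graphs on $r$ vertices. We must also prevent a tree from gaining anything by having many branches. The latter is done first.

**Lemma 3.1.** *Let $f=|F|$. From $\mathcal A$ one can construct in polynomial time an unweighted list $R$ of $101|\mathcal A|$ bipartitions of $221f$ labels, with repetitions, such that*
$$s(T_{\rm OPT},R)=221f-\frac{f\,(181-\nu(\mathcal A))}{202}.$$

**Proof.** Add to $F$ disjoint blocks $P_1,P_2,Q_1,Q_2,M_0$ of $20f$ labels each and $M_1,M_2$ of $60f$ labels each. For $j=1,2$ and $a=\chi_A\in\mathcal A$ define
$$G_j=P_j\cup F,\qquad H_j=P_j\cup Q_j\cup M_j\cup F,\qquad X_a=P_1\cup Q_1\cup P_2\cup Q_2\cup A .$$
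Each set represents the bipartition that it forms with its complement. Include each $X_a$ once, and each of $G_1,G_2,H_1,H_2$ exactly $25|\mathcal A|$ times. Let $d_T(X)$ be the minimum of $|X\triangle U|$ over the sides $U$ of $T$. Then $s(T,R)=221f-\operatorname{cost}(T)/101$, where
$$\operatorname{cost}(T)=25\sum_{j}\big(d_T(G_j)+d_T(H_j)\big)+\operatorname*{avg}_a d_T(X_a).$$
If $U_1\subseteq F$ and $U_2=F\setminus U_1$, then
$$\min_j|A\triangle U_j|=\tfrac f2\big(1-|\langle a,\chi_{U_1}\rangle_F|\big).\tag{3}$$
We show that the minimum cost is $90f+\frac f2(1-\nu(\mathcal A))$.

For the upper bound, let $\chi_{U_1}$ attain $\nu(\mathcal A)$. Take a tree that has the sides
$$U_j\cup P_j\ \subset\ U_j\cup P_j\cup Q_j\ \subset\ U_j\cup P_j\cup Q_j\cup M_j\qquad(j=1,2).$$
The first term of its cost is at most $50f$, and $d_T(X_a)\le40f+\min_j|A\triangle U_j|$.

For the lower bound, let $T$ be any tree. Let $Y_j$ and $Z_j$ be sides nearest to $G_j$ and $H_j$, and write the sum of these four distances as $2f+\Delta$. If $\Delta\ge2f$, the cost is at least $100f$. So assume $\Delta<2f$.

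Call a label outside $F$ *bad* if it lies in some $Y_j\triangle G_j$ or $Z_j\triangle H_j$, and *good* otherwise. Fewer than $4f$ labels are bad, so every block has a good label. Applying (1) with good labels of $P_1,P_2,M_0$ gives $Y_1\cap Y_2=Z_1\cap Z_2=\emptyset$. Let $\lambda_1$ be the number of bad labels and let $\lambda_2=|F\setminus(Y_1\cup Y_2)|$. By disjointness, $F$ contributes at least $2f+\lambda_2$ to the four distances. Thus $\lambda_1+\lambda_2\le\Delta$, and in particular $\Delta\ge0$.

Put $U_1=F\cap Y_1$ and $U_2=F\setminus U_1$. We claim that for every $a$ and every side $W$,
$$|W\triangle X_a|\ge40f+\min_j|A\triangle U_j|-\Delta.\tag{4}$$
By (3) we may assume $|W\triangle X_a|\le40f+f/2$. Then each of $M_1,M_2$ has a good label outside $W$. By (1), for each $j$ either $W\subseteq Z_j$ or $W\cap Z_j=\emptyset$. If $W$ were disjoint from both $Z_1$ and $Z_2$, it would miss more than $78f$ labels of $X_a$. So $W\subseteq Z_j$ for some $j$, and $W$ is disjoint from $Z_{j'}$, where $j'=3-j$.

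It follows that $W$ misses all good labels of $P_{j'}\cup Q_{j'}$, of which there are at least $40f-\lambda_1$. Hence $W$ misses at most $f/2+\lambda_1$ labels of $P_j\cup Q_j$, and so contains a good label of $P_j$ and a good label of $Q_j$. Apply (1) using these two labels, a good label of $P_{j'}$, and a good label of $M_j$ outside $W$. This gives $Y_j\subseteq W$ and $Y_{j'}\cap W=\emptyset$. Consequently $W\cap F$ differs from $U_j$ in at most $\lambda_2$ labels, and
$$|W\triangle X_a|\ge(40f-\lambda_1)+(|A\triangle U_j|-\lambda_2).$$
This proves (4). By (3) and (4), $\operatorname{cost}(T)\ge90f+24\Delta+\frac f2(1-\nu(\mathcal A))$. □

**Lemma 3.2.** *Fix $\tau>0$ and a power of two $d\ge2$. Let $\Gamma$ be a graph of maximum degree at most $d$ with $r$ vertices, $e$ edges and maximum cut size $c^*$. Put $\sigma(c)=\sqrt{1+(4c-2e)/(d^2r)}$. For sufficiently large $r$, one can construct in polynomial time a list $\mathcal A$ of vectors in $\{\pm1\}^r$ with*
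$$\big|\sqrt r\,\nu(\mathcal A)-\sqrt{2/\pi}\,\sigma(c^*)\big|\le\tau .$$

**Proof.** Give each vertex $d$ slots, and let each edge occupy one slot at each of its ends. Independently for each edge, give its two slots opposite uniform signs. Give the unused slots independent uniform signs. Each vertex $v$ picks one of its slots uniformly, and $a(v)$ is the sign of that slot. This uses $O(r)$ random bits, and each $a(v)$ depends on at most $2d$ of them.

We have $\mathbb E\,a(v)=0$. For $u\ne v$, the expectation $\mathbb E\,a(u)a(v)$ is $-1/d^2$ if $uv$ is an edge and $0$ otherwise. So if $x\in\{\pm1\}^r$ cuts $c$ edges, then $Z=r^{-1/2}\sum_va(v)x(v)$ has mean 0 and variance $\sigma(c)^2\le2$.

As in Janson's method [12], the joint cumulant of $a(v_1),\dots,a(v_\ell)$ vanishes unless these vertices induce a connected subgraph. For fixed $\ell$ there are $O(r)$ such tuples, each with bounded cumulant. Thus the $\ell$th cumulant of $Z$ is $O(r^{1-\ell/2})$, uniformly in $\Gamma$ and $x$.

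We claim that there is a constant $h$ such that
$$\big|\mathbb E|Z|-\sqrt{2/\pi}\,\sigma(c)\big|\le\tau\tag{5}$$
for all $x$ whenever $r\ge h$, even if the bits are only $2dh$-wise independent. Otherwise choose a counterexample $Z_h$ for each $h$, and pass to a subsequence whose variances converge to some $\sigma_0^2$. The first $h$ moments of $Z_h$ are the same as under full independence. By the cumulant bound, all moments converge to those of a centered normal variable of variance $\sigma_0^2$, so $Z_h$ converges to that variable in distribution. The second moments are bounded, so $\mathbb E|Z_h|\to\sqrt{2/\pi}\,\sigma_0$. This is a contradiction.

A uniform sample space for $O(r)$ bits that are $2dh$-wise independent can be listed in polynomial time [1]. Let $\mathcal A$ be the corresponding list of vectors, and maximize over $x$ in (5). □

**Proof of Theorem 3.1.** Dinur's PCP theorem [8] and the linear size reductions of [15] give constants $d,\gamma>0$ and a polynomial time reduction with the following properties (see also [10, Section 6]). A formula with $N$ clauses is mapped to an integer $t$ and a graph with maximum degree at most $d$ and $r\le N(\log N)^{O(1)}$ vertices. If the formula is satisfiable then $c^*\ge t$, and otherwise $c^*\le t-\gamma r$. We may assume that $d$ is a power of two, that $r$ is large and that $\gamma r\le t\le e$.

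Since $\sigma^2\le2$, we have $\sigma(t)-\sigma(t-\gamma r)\ge\gamma/d^2$. Lemma 3.2 with $\tau=\gamma/(10d^2)$ gives a list of $\mu=r^{O(1)}$ vectors. Its values of $\nu$ in the two cases are separated by a known interval of length $\gamma/(2d^2\sqrt r)$.

Repeat each coordinate $\mu$ times and each vector $r$ times. This preserves $\nu$: averaging over copies of a coordinate gives a point of $[-1,1]^r$, and a convex function on this cube attains its maximum at a vertex. There are now $f=r\mu$ coordinates and $f$ vectors. Lemma 3.1 gives an instance with $m=101f$ whose optimum has a gap of $\Omega(f/\sqrt r)$ between the two cases.

To make the bipartitions distinct, add $\lceil\log_2m\rceil$ labels and use them to append a different binary code to each of the $m$ representing sets. All these sets avoid $M_0$, so no two are complementary. By restricting and extending trees, the optimum changes by at most $\lceil\log_2m\rceil$. This is $o(f/\sqrt r)$ because $f\ge r$. Now $221f\le n\le222f$.

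For a small enough constant $c_0$, a tree of ratio $1-c_0/\sqrt r$ therefore decides the formula. An algorithm as in the theorem would find it in time $2^{O(r^{1-\delta/2})}\le2^{O(N^{1-\delta/3})}$, contrary to SH. □

### 3.2. Reading the input

The next proof plants a weak bias in a random instance, as Yaroslavtsev [20] did for Max-Cut.

**Theorem 3.2.** *Let $0<\epsilon\le1/16$ and let $n$ be sufficiently large in terms of $\epsilon$. Suppose that an algorithm achieves ratio $1-\epsilon$ with probability at least $2/3$ on every unweighted instance with $m=n$ distinct bipartitions. Then it reads $\Omega(n/\epsilon^2)$ entries in the worst case, with an absolute implied constant.*

**Proof.** Suppose that it reads at most $Q$ entries. On invalid inputs, stop it after $Q$ entries and let it return some tree. Put $\theta=8\epsilon$. Choose $x\in\{\pm1\}^S$ uniformly, and then choose the entries $a_i(v)$ independently with mean $\theta x(v)$. With probability $1-o(1)$ they describe $n$ distinct bipartitions with nonempty parts.

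There are $n^{O(n)}$ choices of a tree together with sides $U_1,\dots,U_n$ of it. By Hoeffding's inequality, each choice violates
$$\Big|\operatorname*{avg}_i\langle a_i-\theta x,\chi_{U_i}\rangle_S\Big|\le\epsilon$$
with probability at most $2\exp(-\epsilon^2n^2/2)$. So with probability $1-o(1)$, every tree $T$ has $\Phi_S(T)$ within $\epsilon$ of $\theta\max_U\langle x,\chi_U\rangle_S$, where $U$ ranges over its sides. In that event $\Phi_S(T_{\rm OPT})\ge\theta-\epsilon$, and by (2) a successful output has $\Phi_S\ge\theta-3\epsilon$. Hence with probability at least $1/2$ the output has a side $U$ with $\langle x,\chi_U\rangle_S\ge1/2$.

If instead the entries are uniform and independent of $x$, this event has probability at most $4n\exp(-n/8)$, because a tree has at most $4n$ sides. Compare the joint laws of $x$, the algorithm's coins and the answers in the two experiments. Each newly read entry adds at most $\theta^2$ to their relative entropy. By the chain rule and the data processing inequality,
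$$Q\theta^2\ge\tfrac12\big(n/8-\ln(4n)\big)-\ln2 .\qquad\square$$

## 4. Linear time schemes for FCC

Throughout this section $k=2^L\ge2$ and $q=k^2$. The elements of $[k]=\{1,\dots,k\}$ are called *bins*. We use kernels and bins as in [4,13], but we keep the bins in left-to-right order. Every branch is then described by two prefixes of $[k]$, and all prefixes can be estimated together at about the cost of one.

**Definition 4.1.** A *kernel* $K$ is the family of leaf sets below the vertices of an ordered binary tree with leaves $1,\dots,k$, in this order. Its members are intervals, and there are fewer than $4^k$ kernels. A *branch* of $K$ is a function $\pm\chi_I$ on $[k]$ with $I\in K$. A *selection* $g$ consists of a kernel and branches $g_1,\dots,g_m$ of it. Given $g$, put
$$h_v(b)=\sum_iw_i\,a_i(v)g_i(b),\qquad V_Y(g)=\operatorname*{avg}_{v\in Y}\ \max_{b\in[k]}h_v(b).$$

For $I=(l,r]$ we will use the identity
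$$\chi_I(b)=2\cdot\mathbf 1[b\le r]-2\cdot\mathbf 1[b\le l]-1.\tag{6}$$

Section 4.1 relates selections to trees. Section 4.2 produces $2^{O(k^2)}$ selections, one of which is nearly optimal. Section 4.3 places a label in time $O(k^2)$, and Section 4.4 prepares the derandomization. The schemes are assembled in Section 4.5.

### 4.1. Completing kernels and contracting trees

A *cluster* of a tree is the set of labels below a vertex. Every side is a cluster or the complement of one.

**Lemma 4.1.** *Let $g$ be a selection with kernel $K$, and let $\beta:S\to[k]$. From $K$ and $\beta$ one can build in time $O(n+k)$ a tree $T_\beta$ with $\Phi_Y(T_\beta)\ge\operatorname{avg}_{v\in Y}h_v(\beta(v))$ for every $Y$. In particular, if each $\beta(v)$ maximizes $h_v$, then $\Phi_Y(T_\beta)\ge V_Y(g)$.*

**Proof.** In the tree defining $K$, replace leaf $b$ by any binary tree on $\beta^{-1}(b)$. Delete subtrees without labels and suppress vertices with one child. Each $\beta^{-1}(I)$ with $I\in K$ is empty or a cluster. So each $g_i\circ\beta$ equals $\chi_U$ for a side $U$, and $\Phi_Y(T_\beta)\ge\sum_iw_i\langle a_i,g_i\circ\beta\rangle_Y$. This is the stated average. □

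For the converse, let $\Omega=Y\times[k]$ consist of $k$ copies of each element of $Y$. A point $\omega\in\Omega$ inherits the entries $a_i(\omega)$ of its label.

**Lemma 4.2.** *For every $T$ and $Y$ there are a kernel $K$ and a map $\pi:\Omega\to[k]$, with $|Y|$ points in each bin, such that*
$$\sum_iw_i\max_{x\text{ branch of }K}c_i(x)\ge\Phi_Y(T)-\frac4k,\qquad\text{where } c_i(x)=\operatorname*{avg}_{\omega\in\Omega}a_i(\omega)\,x(\pi(\omega)).$$

**Proof.** List $\Omega$ according to a left-to-right order of the leaves of $T$. Cut the list into $k$ runs of length $|Y|$, and let $\pi$ map the $b$th run to $b$. A cluster $U$ occupies an interval $(p,p']$ of positions. Put
$$I_U=\big(\lfloor p/|Y|\rfloor,\ \lfloor p'/|Y|\rfloor\big].$$
Rounding is monotone, so any two of these intervals are nested or disjoint. The nonempty ones extend to a kernel $K$: add $[k]$ and all singletons, and repeatedly group adjacent siblings. Each $\pm\chi_{I_U}$ is a branch of $K$, also when $I_U$ is empty, since $\chi_\emptyset=-\chi_{[k]}$.

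The set $\pi^{-1}(I_U)$ differs from $(p,p']$ in at most $2|Y|$ points, a fraction $2/k$ of $\Omega$. Hence $|c_i(\chi_{I_U})-\langle a_i,\chi_U\rangle_Y|\le4/k$ for all $i$ and $U$. □

### 4.2. Guessing a selection at several scales

Exhaustive sampling [2,3] would draw $k^2$ points and try every assignment of them to bins, at a cost of $k^{k^2}$. We instead guess one bit of position for many points and finer positions for fewer points. The analysis adapts the classical chaining argument [19].

For $0\le j\le L$, cut $[k]$ into $2^j$ equal intervals, the *blocks of level $j$*. The binary expansion of $b$ writes the prefix $(0,b]$ as a disjoint union of blocks, at most one from each level. Put $N_j=\lceil2^{-j/4}k^2\rceil$.

Let $\omega_1,\dots,\omega_q$ be a sample from $\Omega$. A *guess* consists of a kernel $K$ and, for each level $j$ and each $t\le N_j$, a block $C_{j,t}$ of level $j$. The number of guesses is at most
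$$4^k\cdot2^{\sum_jjN_j}=2^{O(k^2)},$$
because $\sum_jj2^{-j/4}$ converges. The sample and a guess define a selection as follows.

**Algorithm** *Select-Branch*$(i)$.

1. For each block $C$ of each level $j$, put $\hat p_i(C)=\frac1{N_j}\sum_{t\le N_j}a_i(\omega_t)\mathbf 1[C_{j,t}=C]$.
2. For $0\le b\le k$, let $\hat P_i(b)$ be the sum of $\hat p_i(C)$ over the blocks that make up $(0,b]$.
3. For each branch $x=\pm\chi_{(l,r]}$ of $K$, put $\hat c_i(x)=\pm\big(2\hat P_i(r)-2\hat P_i(l)-\hat P_i(k)\big)$.
4. Return the first branch $g_i$ that maximizes $\hat c_i$.

One call takes time $k^{O(1)}$, so a selection can be used without being written out in full.

**Lemma 4.3.** *Fix $T$ and $Y$, and let $\omega_1,\dots,\omega_q$ be uniform in $\Omega$ and 4-wise independent. There is a random variable $\xi\ge0$ with $\mathbb E\,\xi\le204/k$ such that some guess defines a selection $g$ with $V_Y(g)\ge\Phi_Y(T)-\xi$.*

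**Proof.** Take $K$ and $\pi$ from Lemma 4.2. Consider the guess with kernel $K$ in which $C_{j,t}$ is the block of level $j$ containing $\pi(\omega_t)$. For this guess $\hat p_i(C)$ has mean
$$p_i(C)=\operatorname*{avg}_{\omega\in\Omega}a_i(\omega)\mathbf 1[\pi(\omega)\in C].$$

Fix $i$ and a block $C$ of level $j$. Write $\mu=2^{-j}$ and $N=N_j$, and note that $N\mu\ge1$. The error $\hat p_i(C)-p_i(C)$ is an average of $N$ centered, 4-wise independent variables $X_t$. They satisfy $|X_t|\le2$ and $\mathbb EX_t^2\le\mu$, hence $\mathbb EX_t^4\le4\mu$. Expanding the fourth power gives
$$\mathbb E\big(\hat p_i(C)-p_i(C)\big)^4\le\frac{4N\mu+3N^2\mu^2}{N^4}\le\frac{7\mu^2}{N^2}.$$
Let $e_{ij}$ be the largest absolute error among the $1/\mu$ blocks of level $j$. Summing over these blocks and applying Jensen's inequality,
$$\mathbb E\,e_{ij}\le(7\mu/N^2)^{1/4}\le7^{1/4}\,2^{-j/8}/k .$$
Thus $e_i=\sum_je_{ij}$ satisfies $\mathbb E\,e_i\le7^{1/4}(1-2^{-1/8})^{-1}/k<20/k$.

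A prefix uses at most one block from each level, so every prefix estimate has error at most $e_i$. By (6), $|\hat c_i(x)-c_i(x)|\le5e_i$ for every branch $x$. Therefore $c_i(g_i)\ge\max_xc_i(x)-10e_i$. The maximum of $h_v$ is at least its average over the bins that $\pi$ gives to the copies of $v$, so
$$V_Y(g)\ge\sum_iw_ic_i(g_i)\ge\Phi_Y(T)-\frac4k-10\sum_iw_ie_i .$$
Take $\xi=4/k+10\sum_iw_ie_i$. □

### 4.3. Placing a label

Let $J=(i_1,\dots,i_q)$ consist of independent indices drawn according to the weights. For a selection $g$ put
$$h^J_v(b)=\frac1q\sum_{t=1}^qa_{i_t}(v)g_{i_t}(b),\qquad \tilde V_Y(g)=\operatorname*{avg}_{v\in Y}\ \mathbb E_J\max_bh_v^J(b).$$
Once the branches $g_{i_t}$ are known, all $k$ values $h^J_v(b)$ can be computed in time $O(q+k)$. Indeed, each summand changes value at most twice as $b$ increases, so it suffices to accumulate these changes in an array and take prefix sums.

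**Lemma 4.4.** *For every selection $g$ and label $v$, $\mathbb E_J\max_b|h^J_v(b)-h_v(b)|\le17/k$. Consequently $|\tilde V_Y(g)-V_Y(g)|\le17/k$ for every $Y$.*

**Proof.** Write $a_i(v)g_i=z_i\chi_{(l_i,r_i]}$ with $z_i=\pm1$, and let $u_b(i)=z_i\mathbf 1[b\le r_i]$. The symmetrization inequality [19, Lemma 2.3.1] states that
$$\mathbb E\max_b\Big|\frac1q\sum_tu_b(i_t)-\sum_iw_iu_b(i)\Big|\le\frac2q\,\mathbb E\max_b\Big|\sum_t\rho_tu_b(i_t)\Big|,$$
where the $\rho_t$ are independent uniform signs. Fix $J$ and sort its indices by decreasing $r_{i_t}$. The sums on the right are then partial sums of one simple random walk of length $q$. By Doob's $L^2$ inequality, their expected maximum absolute value is at most $2\sqrt q$. So the left side is at most $4/k$.

The same bound holds with $l_i$ in place of $r_i$. The average of the $z_{i_t}$ has expected error at most $1/k$. By (6) the total is at most $(2\cdot4+2\cdot4+1)/k$. □

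### 4.4. Reducing the label set deterministically

For fixed $J$, the function $h^J_v$ depends on $v$ only through $q$ bits. It is therefore enough to preserve the distribution of these bits, on average over $J$. We do this by repeated halving, a method used for geometric samples by Chazelle and Matoušek [6] and for density estimates by Phillips [16].

**Lemma 4.5.** *In deterministic time $2^{O(k^2)}mn$ one can find a multiset $Y$ of $D=256k^22^q$ labels such that $|V_Y(g)-V_S(g)|\le35/k$ for every selection $g$.*

**Proof.** Consider real functions of pairs $(J,z)$ with $z\in\{\pm1\}^q$, with the inner product $(\phi,\psi)=\mathbb E_J\sum_z\phi(J,z)\psi(J,z)$. Define
$$\phi_v(J,z)=\mathbf 1[a_{i_t}(v)=z_t\text{ for all }t],\qquad \psi_g(J,z)=\max_b\frac1q\sum_tz_tg_{i_t}(b).$$
Then $\|\phi_v\|=1$ and $\|\psi_g\|\le2^{q/2}$. Also $\tilde V_Y(g)=(\phi_Y,\psi_g)$, where $\phi_Y=\operatorname{avg}_{v\in Y}\phi_v$. By Lemma 4.4 and the Cauchy–Schwarz inequality, it suffices to achieve
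$$\|\phi_Y-\phi_S\|\le2^{-q/2}/k=16/\sqrt D.\tag{7}$$
The functions $\phi_v$ are never stored. We need only their inner products
$$(\phi_u,\phi_v)=\Big(\sum_{i:\,a_i(u)=a_i(v)}w_i\Big)^q,$$
each of which takes time $O(m+q)$.

Start with a list of length $n_0=D2^{\lceil\log_2n\rceil}$ in which every label occurs $\lfloor n_0/n\rfloor$ or $\lceil n_0/n\rceil$ times. The mean of $\phi_v$ over this list is within $n/n_0\le1/D$ of $\phi_S$. Perform rounds $t=0,1,\dots$ until the length is $D$, and let $Y$ be the final list.

In round $t$ the list has length $n_t=n_0/2^t$. Divide it into groups of size $D_t=\min\{n_t,D2^{\lfloor t/2\rfloor}\}$, and divide each group into pairs. Process the pairs of a group in turn. Order each pair $(u,v)$ so that $\phi_u-\phi_v$ has nonpositive inner product with the sum of the earlier differences in its group. Keep $u$ and discard $v$.

Each pair adds at most 4 to the squared norm of this sum, so its final norm is at most $\sqrt{2D_t}$. The mean of the group moves by this sum divided by $D_t$. Hence the mean of the whole list moves by at most $\sqrt{2/D_t}$. The total error is at most
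$$\frac1D+\sqrt{\frac2D}\Big(\sum_{t\ge0}2^{-\lfloor t/2\rfloor/2}+\sum_{t\ge1}2^{-t/2}\Big)\le\frac{16}{\sqrt D},$$
where the two sums cover the two possible values of $D_t$. This proves (7).

Round $t$ uses $O(n_tD_t)=O(n_0D2^{-t/2})$ inner products, so all rounds together use $O(nD^2)$. □

### 4.5. The two schemes and their guarantees

Given $0<\epsilon<1$, let $k$ be the least power of two that is at least $1226/\epsilon$.

**Algorithm** *Randomized-FCC*.

1. Draw $q$ independent uniform points of $S\times[k]$ and enumerate all guesses.
2. For the selection $g$ of each guess, average $\max_bh^J_v(b)$ over $\Theta(k^4)$ fresh independent draws of a uniform label $v$ and a tuple $J$. Obtain the branches that are needed from *Select-Branch*. Keep the selection with the largest average.
3. Draw one fresh tuple $J$ and compute its branches in the kept selection. For each label $v$, let $\beta(v)$ maximize $h^J_v$. Return $T_\beta$.

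**Algorithm** *Deterministic-FCC*.

1. Compute $Y$ by Lemma 4.5. Identify $\Omega=Y\times[k]$, whose size is a power of two, with a finite field. Fix $q$ distinct elements of it.
2. For every polynomial of degree at most 3 over $\Omega$, take its values at these elements as a sample. For every such sample and every guess, compute the selection $g$ and the value $V_S(g)$.
3. Keep the selection with the largest value. For each label $v$, let $\beta(v)$ maximize $h_v$. Return $T_\beta$.

**Theorem 4.1.** *For every $0<\epsilon<1$ and every weighted instance $R$ of **FCC** with $n$ labels and any number $m$ of bipartitions, a tree $T$ with*
$$s(T,R)\ge s(T_{\rm OPT},R)-\epsilon n/2\ge(1-\epsilon)\,s(T_{\rm OPT},R)$$
*can be found, in the model of Section 2,*

*(a) with probability at least $2/3$ in time $O(n/\epsilon^2)+2^{O(1/\epsilon^2)}$;*

*(b) deterministically in time $2^{O(1/\epsilon^2)}mn$.*

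**Proof.** Put $\Phi^*=\Phi_S(T_{\rm OPT})$. By (2) it suffices to show that $\Phi_S(T_\beta)\ge\Phi^*-\epsilon$.

(a) By Lemma 4.3, some guess in step 1 has $V_S(g)\ge\Phi^*-\xi$, where $\xi\ge0$ and $\mathbb E\,\xi\le204/k$. There are $2^{O(k^2)}$ guesses, and the variables averaged in step 2 lie in $[-1,1]$. Choose the constant in step 2 large enough. By Hoeffding's inequality and a union bound, with probability at least $9/10$ every average is within $1/k$ of its mean $\tilde V_S(g)$. By Lemma 4.4 it is then within $18/k$ of $V_S(g)$, and the kept selection satisfies
$$V_S(g)\ge\Phi^*-\xi-36/k .$$
By Lemma 4.1, step 3 gives $\Phi_S(T_\beta)\ge V_S(g)-\xi'$, where
$$\xi'=2\operatorname*{avg}_{v\in S}\max_b|h^J_v(b)-h_v(b)|.$$
Since $J$ is independent of the kept selection, Lemma 4.4 gives $\mathbb E\,\xi'\le34/k$. By Markov's inequality, $\xi+\xi'\le1190/k$ with probability at least $4/5$. So with probability at least $7/10$ the total loss is at most $1226/k\le\epsilon$. Steps 1 and 2 take time $2^{O(k^2)}$, and step 3 takes time $k^{O(1)}+O(nk^2)$.

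(b) Lemma 4.3, applied to $T_{\rm OPT}$ and $S$, shows that there is a selection $g^\circ$ with $V_S(g^\circ)\ge\Phi^*-204/k$. By Lemmas 4.1 and 4.5 there is a tree $T^\circ$ with
$$\Phi_Y(T^\circ)\ge V_Y(g^\circ)\ge\Phi^*-239/k .$$
The values of a uniformly random polynomial of degree at most 3 at distinct points are uniform and 4-wise independent. So by Lemma 4.3, applied to $T^\circ$ and $Y$, some selection in step 2 has $V_Y(g)\ge\Phi^*-443/k$. By Lemma 4.5 it has $V_S(g)\ge\Phi^*-478/k$. Lemma 4.1 now gives $\Phi_S(T_\beta)\ge\Phi^*-\epsilon$.

Step 1 takes time $2^{O(k^2)}mn$. There are $(Dk)^4=2^{O(k^2)}$ samples and $2^{O(k^2)}$ guesses, and each selection is computed and evaluated in time $k^{O(1)}mn$. □

## 5. Conclusions

**FCC** has linear time approximation schemes with no condition on the number of bipartitions. In the randomized bound, the first term is optimal for large $n$, and the power of $1/\epsilon$ in the exponent is optimal under the randomized form of SH. We close with three remarks.

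- Theorem 3.1 does not exclude savings of lower order in the exponent, such as a factor $\log(1/\epsilon)$.
- The deterministic bound multiplies the input size by the exponential term. We do not know whether deterministic time $\epsilon^{-O(1)}mn+2^{O(1/\epsilon^2)}$ is attainable.
- The constants have not been optimized, and enumerating the guesses is not practical as it stands.

## References

[1] N. Alon, L. Babai, A. Itai, A fast and simple randomized parallel algorithm for the maximal independent set problem, J. Algorithms 7 (1986) 567–583.

[2] N. Alon, B. Sudakov, On two segmentation problems, J. Algorithms 33 (1999) 173–184.

[3] S. Arora, D. Karger, M. Karpinski, Polynomial time approximation schemes for dense instances of NP-hard problems, J. Comput. System Sci. 58 (1999) 193–210.

[4] J. Badger, P. Kearney, M. Li, J. Tsang, T. Jiang, Selecting the branches for an evolutionary tree. A polynomial time approximation scheme, J. Algorithms 51 (2004) 1–14.

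[5] J. Brunner, E.D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, J. Lynch (MIT Hardness Group), ETH is dead, long live SH, arXiv:2611.02650, 2026.

[6] B. Chazelle, J. Matoušek, On linear-time deterministic algorithms for optimization problems in fixed dimension, J. Algorithms 21 (1996) 579–597.

[7] D. Chen, O. Eulenstein, D. Fernández-Baca, M. Sanderson, Minimum-flip supertrees: Complexity and algorithms, IEEE/ACM Trans. Comput. Biol. Bioinform. 3 (2006) 165–173.

[8] I. Dinur, The PCP theorem by gap amplification, J. ACM 54 (3) (2007), Article 12.

[9] U. Feige, NP-hardness of hypercube 2-segmentation, arXiv:1411.0821, 2014.

[10] D. Fotakis, M. Lampis, V.Th. Paschos, Sub-exponential approximation schemes for CSPs: From dense to almost sparse, arXiv:1507.04391, 2015.

[11] N. Gillis, S.A. Vavasis, On the complexity of robust PCA and $\ell_1$-norm low-rank matrix approximation, arXiv:1509.09236, 2015.

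[12] S. Janson, Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs, Ann. Probab. 16 (1988) 305–312.

[13] T. Jiang, P. Kearney, M. Li, Orchestrating quartets: Approximation and data correction, in: Proc. 39th IEEE Symposium on Foundations of Computer Science, 1998, pp. 416–425.

[14] C. Mathieu, W. Schudy, Yet another algorithm for dense max cut: Go greedy, in: Proc. 19th ACM–SIAM Symposium on Discrete Algorithms, 2008.

[15] C.H. Papadimitriou, M. Yannakakis, Optimization, approximation, and complexity classes, J. Comput. System Sci. 43 (1991) 425–440.

[16] J.M. Phillips, $\varepsilon$-samples for kernels, in: Proc. 24th ACM–SIAM Symposium on Discrete Algorithms, 2013.

[17] R.E. Stearns, H.B. Hunt III, Power indices and easier hard problems, Math. Systems Theory 23 (1990) 209–225.

[18] J. Tsang, An Approximation Algorithm for Character Compatibility and Fast Quartet-based Phylogenetic Tree Comparison, thesis, University of Waterloo, UWSpace 10012/1110.

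[19] A.W. van der Vaart, J.A. Wellner, Weak Convergence and Empirical Processes, Springer, New York, 1996.

[20] G. Yaroslavtsev, Going for speed: Sublinear algorithms for dense $r$-CSPs, arXiv:1407.7887, 2014.
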